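\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\setspan}{span}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
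\newcommand{\calS}{\mathcal{S}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\lp}{\ell_{\rm poly}}
\newcommand{\eps}{\varepsilon}

\title{Longest chains of faces of copositive and completely positive cones over symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We estimate the length of a longest chain of faces and the distance to polyhedrality of the copositive and completely positive cones over an arbitrary symmetric cone of dimension $N$.
Each of these four numbers is asymptotic to $N(N+1)/2$ if and only if the largest second-order factor of the symmetric cone has dimension $o(N)$.
Together with the known values for second-order cones, this determines their asymptotics for all irreducible symmetric cones.
We also show that, over positive semidefinite cones of large order, almost all faces in a longest chain are non-exposed.
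\end{abstract}

\section{Introduction}
Let $\bbK$ be a proper cone in an $N$-dimensional Euclidean space $\bbE$, and let $\calS(\bbE)$ be the space of self-adjoint operators on $\bbE$.
The \emph{copositive} and \emph{completely positive cones over $\bbK$} are
\begin{align*}
\COP(\bbK) &\coloneqq \{\calA\in\calS(\bbE) \mid \langle x,\calA x\rangle \ge 0 \text{ for all } x\in\bbK\},\\
\CP(\bbK) &\coloneqq \operatorname{conv}\{x\otimes x \mid x\in\bbK\}.
\end{align*}
Both have dimension $T_N \coloneqq N(N+1)/2$.
We are interested in two parameters of their facial structure: the length $\ell$ of a longest chain of faces and the distance $\lp$ to polyhedrality.
These parameters bound Carath\'eodory numbers~\cite{IL} and the number of steps of facial reduction~\cite{LMT}.

They are known for two families of symmetric cones, with very different answers.
For the orthant $\bbR_+^N$ with $N\ge2$, Nishijima~\cite{N24} proved that both cones have $\ell = T_N+1$ and $\lp = T_N-2$, the largest values that the dimension allows.
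For the second-order cone $\bbL^N$, Nishijima and Louren\c{c}o~\cite{NL} classified all faces of both cones and deduced that $\ell = N+2$ and $\lp\in\{N-1,N\}$.
They left the case of a general symmetric cone open~\cite[Section~5]{NL}, and gave the bounds $\ell\ge r+1$ and $\lp\ge r-1$ for the copositive cone over a symmetric cone of rank $r$.

Other work on these cones concerns facial exposedness~\cite{NL0,N26b} and semidefinite representability~\cite{N26a}.
Two better lower bounds can nevertheless be extracted from the literature.
First, the cones over $\bbR_+^r$ are linear sections of those over any symmetric cone of rank $r$~\cite[Section~3]{N26a}, which gives $\ell\ge T_r+1$.
For the positive semidefinite cone $\bbS_+^r$, this is only $N+1$.
Second, the sums of fourth powers of linear forms constitute a face of $\CP(\bbS_+^r)$.
Hence the estimates of Carath\'eodory numbers by di~Dio and Kummer~\cite{DK}, combined with \cite{IL}, give chains of length about $T_N/3$ in $\CP(\bbS_+^r)$.
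This does not transfer to $\COP(\bbS_+^r)$, because duality matches only exposed faces.

In this paper, we treat all symmetric cones.
Let $n$ be the largest dimension of a second-order cone among the irreducible factors of $\bbK$, with $n\coloneqq2$ if there is no such factor.
Our main result (Theorem~\ref{thm:main}) is that, for $N\ge 2$, both $\COP(\bbK)$ and $\CP(\bbK)$ satisfy
\begin{equation}\label{eq:intro}
\Bigl(1 - C\Bigl(\frac nN\Bigr)^{1/27}\Bigr)T_N \;\le\; \lp \;\le\; \ell-2 \;\le\; T_N-1-T_{n-2},
\end{equation}
where $C$ is an absolute constant.
Thus the parameters are asymptotic to $T_N$ if and only if $n = o(N)$.
In other words, the short chains found in \cite{NL} reflect the only asymptotic obstruction to the behavior of the orthant.
For example, all four parameters are $(1+o(1))r^4/8$ when $\bbK=\bbS_+^r$.
We also prove that the exact equality $\ell=T_N+1$ characterizes orthants (Theorem~\ref{thm:upper}), and that chains of exposed faces over $\bbS_+^r$ have length only $O(r^3)$ (Proposition~\ref{prop:exposed}).
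Our answer is asymptotic: we do not obtain an exact formula, and we have not optimized the exponent in \eqref{eq:intro}.

Section~\ref{sec:prelim} collects notation and basic facts.
The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.
Section~\ref{sec:ext} contains two further results and the questions that remain.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[k]\coloneqq\{1,\dots,k\}$ and $\xi^-\coloneqq\max\{-\xi,0\}$, and we denote standard unit vectors by $\bm e_i$.
A \emph{quadratic polynomial} is a real polynomial of degree at most $2$.
We identify $\calA\in\calS(\bbE)$ with the quadratic form $\langle x,\calA x\rangle$.

For functions $\phi,\psi$ on a set, $\phi\lesssim\psi$ means that $\phi\le c\psi$ for some $c>0$ independent of the point, and $\phi\asymp\psi$ means that $\phi\lesssim\psi\lesssim\phi$.
The symbol $O(\eps)$ is used in the same sense.
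In every other use of $O(\cdot)$, the implied constant is absolute.
For nonnegative functions $\xi,t,\eps$, we have
\begin{equation}\label{eq:absorb}
\xi\lesssim t+\eps \ \text{ and }\ t\xi\lesssim \eps^2+\eps\xi
\quad\Longrightarrow\quad
\xi\lesssim\eps \ \text{ and }\ t\xi\lesssim\eps^2,
\end{equation}
since the assumptions give $\xi^2\lesssim\eps^2+\eps\xi$.

\subsection{Cones and their faces}
A cone is \emph{proper} if it is closed, convex, and pointed and has nonempty interior.
A \emph{face} of a closed convex cone $\bbK$ is a nonempty convex subcone $\bbF$ such that $x,y\in\bbK$ and $x+y\in\bbF$ imply $x,y\in\bbF$.
It is \emph{exposed} if $\bbF=\bbK\cap\{q\}^\perp$ for some $q$ in the dual cone $\bbK^*$.
The \emph{length} of a chain $\bbF_l\subsetneq\dots\subsetneq\bbF_1$ of faces is $l$.
As in \cite{NL}, $\ell_{\bbK}$ is the largest length of a chain of faces, and $\lp(\bbK)$ is the largest length of a chain of non-polyhedral faces.
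A face containing a non-polyhedral face is non-polyhedral.
If $\bbK$ is not a subspace, then \cite[Theorem~11]{LMT} gives
\begin{equation}\label{eq:lp}
\lp(\bbK)\le\ell_{\bbK}-2.
\end{equation}

A proper cone $\bbK'$ is a \emph{retract} of a proper cone $\bbK$ if there are linear maps $\iota,\pi$ with $\iota(\bbK')\subseteq\bbK$, $\pi(\bbK)\subseteq\bbK'$, and $\pi\iota=\mathrm{id}$.
This relation is transitive and compatible with direct products, and every factor of a product is a retract of it.

\subsection{Symmetric cones}
We use the following facts from \cite[Chapters~III--V]{FK}.
A symmetric cone $\bbK$ is the cone of squares of a Euclidean Jordan algebra $\bbE$, which we equip with the inner product $\tr(x\circ y)$.
The group $\Aut(\bbE)$ of Jordan automorphisms is compact, acts orthogonally, and preserves $\bbK$.
Primitive idempotents have trace $1$ and norm $1$, and they generate $\bbK$ as a convex cone.
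If $\bbK$ is irreducible, the identity component of $\Aut(\bbE)$ acts transitively on them.

Every symmetric cone is a product of irreducible ones.
Up to linear isomorphism, these are $\bbR_+$, the second-order cones $\bbL^m$ with $m\ge3$, one exceptional cone of dimension $27$, and the cones $\calH_+^r(\bbD)$ of positive semidefinite Hermitian matrices of order $r\ge3$ over $\bbD\in\{\bbR,\mathbb C,\mathbb H\}$.
With $d\coloneqq\dim_{\bbR}\bbD$, we have $\dim\calH_+^r(\bbD)=r+d\binom r2$.
We write $n(\bbK)$ for the number $n$ defined before \eqref{eq:intro}.

We need three kinds of retracts.
A Jordan frame exhibits $\bbR_+^k$ as a retract of any symmetric cone of rank at least $k$.
Deleting coordinates shows that $\bbL^m$ is a retract of $\bbL^{m'}$ for $m\le m'$.
Finally, by taking diagonal blocks and real parts,
\begin{equation}\label{eq:blocks}
\calH_+^{r_0}(\bbD)\times(\bbS_+^2)^{r_1}\times\bbR_+^{r_2}\ \text{ is a retract of }\ \calH_+^r(\bbD)\quad\text{if } r_0+2r_1+r_2\le r.
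\end{equation}

\begin{lemma}\label{lem:h}
Let $\bbK$ be a symmetric cone and $h(x,y)\coloneqq\tr(x)\tr(y)-\langle x,y\rangle$.
The following hold for $x,y\in\bbK$.
\begin{enumerate}[(i)]
\item $h(x,y)\ge0$. If $x,y\ne0$, equality holds if and only if $x$ and $y$ are multiples of the same primitive idempotent.
\item $\kappa(x)\kappa(y)\ge-\frac12\lVert\kappa\rVert^2h(x,y)$ for every linear form $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For primitive idempotents $c,c'$, we have $h(c,c')=\frac12\lVert c-c'\rVert^2$ and $\kappa(c)\kappa(c')\ge-\frac14\kappa(c-c')^2$.
Both claims follow by bilinearity.
\end{proof}

\subsection{Copositive and completely positive cones}
From now on, $\calC$ stands for either $\COP$ or $\CP$.
For a proper cone $\bbK$, the cones $\COP(\bbK)$ and $\CP(\bbK)$ are proper and mutually dual; see \cite[Section~2]{SZ}.
Up to linear isomorphism, they depend only on the linear isomorphism class of $\bbK$.
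The cone $\CP(\bbR_+^2)$ has infinitely many extreme rays, so neither it nor its dual is polyhedral.

\begin{lemma}\label{lem:retract}
Let $\bbK'$ be a proper cone.
\begin{enumerate}[(i)]
\item If $\bbK'$ is a retract of $\bbK$, then $\lp(\calC(\bbK))\ge\lp(\calC(\bbK'))$.
\item $\lp(\calC(\bbR_+^2\times\bbK'))\ge\ell_{\calC(\bbK')}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a linear map $\Phi$ by $q\mapsto q\circ\iota$ if $\calC=\COP$, and by $\calA\mapsto\pi\calA\pi^*$ if $\calC=\CP$.
It maps $\calC(\bbK)$ onto $\calC(\bbK')$.
For a face $\bbF$ of $\calC(\bbK')$, the set $\calC(\bbK)\cap\Phi^{-1}(\bbF)$ is a face whose image is $\bbF$.
Thus lifting preserves strict inclusions and non-polyhedrality, which proves (i).

For (ii), take $\bbK=\bbR_+^2\times\bbK'$ with the obvious maps.
The lift of $\{0\}$ is mapped onto $\calC(\bbR_+^2)$ by taking the diagonal block indexed by $\bbR^2$.
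Hence it is non-polyhedral, and so are all lifted faces.
\end{proof}

We will work with inhomogeneous polynomials by means of the following observation.
Let $\bbK$ be proper, let $e$ be an interior point of $\bbK^*$, and let $R>0$.
We call the compact set $B\coloneqq\{x\in\bbK\mid\langle e,x\rangle\le R\}$ a \emph{truncation} of $\bbK$.
Every bounded subset of $\bbK$ lies in a truncation.
The map $(x,\alpha)\mapsto(R\alpha-\langle e,x\rangle,x)$ takes the cone generated by $B\times\{1\}$ onto $\bbR_+\times\bbK$.
Consequently, we have linear isomorphisms
\begin{align}
\COP(\bbR_+\times\bbK)&\cong\{\text{quadratic polynomials nonnegative on } B\},\label{eq:homCOP}\\
\CP(\bbR_+\times\bbK)&\cong\operatorname{cone}\{(x,1)\otimes(x,1)\mid x\in B\},\label{eq:homCP}
\end{align}
where $\operatorname{cone}$ denotes the convex conical hull.

\section{Upper bounds for $\COP(\bbK)$ and $\CP(\bbK)$}\label{sec:upper}
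We first show that continuous symmetry forces gaps between the dimensions of the faces in a chain.
The proof passes to the stabilizer of an exposing vector, a technique familiar from the study of invariant convex sets~\cite{BGH,Shi}.

\begin{lemma}\label{lem:orbit}
Let a compact Lie group $G$ with Lie algebra $\frg$ act orthogonally on a Euclidean space $\bbV$ and preserve a proper cone $\bbK\subseteq\bbV$.
Then $\ell_{\bbK}\le\dim\bbV+1-\dim\frg v$ for every $v\in\bbV$.
\end{lemma}

\begin{proof}
We use induction on $\dim\bbV$, the case $\bbV=\{0\}$ being trivial.
Let $\bbF$ be the face following $\bbK$ in a longest chain, so that $\ell_{\bbF}=\ell_{\bbK}-1$.
It is maximal among the faces other than $\bbK$, and it lies in a supporting hyperplane.
Hence $\bbF=\bbK\cap\{q\}^\perp$ for some nonzero $q\in\bbK^*$.
The stabilizer $G_q$ of $q$, with Lie algebra $\frg_q$, preserves $\bbF$.

For $Y\in\frg$ and $x\in\bbF$, the function $\tau\mapsto\langle\exp(\tau Y)q,x\rangle$ is nonnegative and vanishes at $0$, so $\langle Yq,x\rangle=0$.
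Also, $\langle Yq,q\rangle=0$.
We therefore have an orthogonal decomposition into $G_q$-invariant subspaces
\[
\bbV=\setspan\bbF\oplus\bbR q\oplus\frg q\oplus\bbU.
\]
The number $\dim\frg v$ is constant along the orbit of $v$, so we may assume that $v$ maximizes $\langle q,\cdot\rangle$ on its orbit.
Then $v$ is orthogonal to $\frg q$.
If $v_0$ is the component of $v$ in $\setspan\bbF$, it follows that $\frg_qv\subseteq\frg_qv_0\oplus\bbU$.
Since $\frg_q$ has codimension $\dim\frg q$ in $\frg$,
\[
\dim\frg v\le\dim\frg q+\dim\bbU+\dim\frg_qv_0=\dim\bbV-\dim\bbF-1+\dim\frg_qv_0.
\]
By induction, $\dim\frg_qv_0\le\dim\bbF+1-\ell_{\bbF}$.
Hence $\dim\frg v\le\dim\bbV+1-\ell_{\bbK}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\bbK$ be a symmetric cone of dimension $N$ with Jordan algebra $\bbE$, and let $n=n(\bbK)$.
Then
\[
\ell_{\calC(\bbK)}\le T_N+1-\dim\Aut(\bbE)\le T_N+1-T_{n-2}.
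\]
Moreover, $\ell_{\calC(\bbK)}=T_N+1$ if and only if $\bbK$ is linearly isomorphic to $\bbR_+^N$.
\end{theorem}

\begin{proof}
The group $\Aut(\bbE)$ acts orthogonally on $\calS(\bbE)$ by conjugation and preserves $\calC(\bbK)$.
Let $\calA\in\calS(\bbE)$ have $N$ distinct eigenvalues.
No nonzero skew-adjoint operator commutes with $\calA$, so its orbit has dimension $\dim\Aut(\bbE)$.
Lemma~\ref{lem:orbit} gives the first inequality.
The second holds because a factor $\bbL^n$ contributes a subgroup $\mathrm{SO}(n-1)$, of dimension $T_{n-2}$.

An irreducible factor other than $\bbR_+$ has more than one primitive idempotent, and then $\dim\Aut(\bbE)>0$ by transitivity.
Thus only orthants can attain $T_N+1$, and they do by \cite[Corollaries~3.3 and~4.4]{N24}.
\end{proof}

\section{Lower bounds for $\COP(\bbK)$ and $\CP(\bbK)$}\label{sec:lower}
Over an orthant, long chains arise because all coordinates are nonnegative, and hence so are all their pairwise products.
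To imitate this, we sacrifice a small part of $\bbK$ to build a nonnegative quadratic polynomial whose vanishing forces almost all the other coordinates to be nonnegative.
For the copositive cone we need a quantitative version, so that the products become nonnegative everywhere after a multiple of the polynomial is added.

\subsection{A criterion for long chains}
\begin{definition}\label{def:type}
A proper cone $\bbK\subseteq\bbE$ has \emph{type $(M,P)$} if it satisfies the following two conditions.
\begin{enumerate}[(A)]
\item There are a quadratic polynomial $f(x,t)$ nonnegative on $\bbK\times\bbR_+$, linear forms $\lambda_1,\dots,\lambda_M$ on $\bbE$, distinct nonzero vectors $\bm m_1,\dots,\bm m_M$ in some $\bbR_+^k$, and a nonempty open set $\Omega\subseteq\bbR^k$ with these properties.
\begin{enumerate}
\item[(A1)] On each bounded subset of $\bbK\times\bbR_+$, for all $\nu$,
\[
\lvert\lambda_\nu(x)\rvert\lesssim t+\sqrt{f(x,t)}\qquad\text{and}\qquad t\,\lambda_\nu(x)^-\lesssim f(x,t).
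\]
\item[(A2)] For each $\bm\omega\in\Omega$, there is a bounded family $x(t)\in\bbK$, defined for all small $t>0$, with $f(x(t),t)=0$ and $\lambda_\nu(x(t))\asymp t^{\bm m_\nu^\top\bm\omega}$ for all $\nu$.
\item[(A3)] The sums $\bm m_\nu+\bm m_{\nu'}$ take at least $P$ distinct values.
\end{enumerate}
\item There are a quadratic polynomial $g$ nonnegative on $\bbK$ and linear forms $\mu_1,\dots,\mu_M$ nonnegative on $Z\coloneqq\{x\in\bbK\mid g(x)=0\}$ with this property: the \emph{supports} $\{\nu\mid\mu_\nu(x)>0\}$ of the points $x\in Z$ include the empty set, all singletons, and at least $P$ two-element sets.
\end{enumerate}
\end{definition}

Each of (A) and (B) passes from a retract of $\bbK$ to $\bbK$: compose the polynomials and linear forms with $\pi$, and map the required points by $\iota$.

In the next proof, the completely positive chain is obtained by setting entries to zero one at a time, as in \cite{LMT,N24}.
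The copositive chain is obtained from orders of vanishing along a curve, a standard source of faces of cones of nonnegative polynomials.

\begin{proposition}\label{prop:criterion}
If $\bbK$ has type $(M,P)$, then $\lp(\calC(\bbR_+^4\times\bbK))\ge P$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:retract}, it suffices to find chains of length $P$ in $\COP(\bbR_+^2\times\bbK)$ and in $\CP(\bbR_+\times\bbK)$.

For the first cone, choose $\bm\omega\in\Omega$ outside finitely many hyperplanes, so that the numbers $(\bm m_\nu+\bm m_{\nu'})^\top\bm\omega$ take at least $P$ values.
Let $B$ be a truncation of $\bbK\times\bbR_+$ containing $(x(t),t)$ for all small $t$.
On $B$, condition (A1) and \eqref{eq:absorb} give $\lambda_\nu^-\lesssim\sqrt f$.
Therefore,
\[
-\lambda_\nu\lambda_{\nu'}\le\lambda_\nu^-\lvert\lambda_{\nu'}\rvert+\lambda_{\nu'}^-\lvert\lambda_\nu\rvert\lesssim(\lambda_\nu^-+\lambda_{\nu'}^-)(t+\sqrt f)\lesssim f.
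\]
So for large $L$, every $q_{\nu\nu'}\coloneqq\lambda_\nu\lambda_{\nu'}+Lf$ belongs to the cone $\mathcal Q$ of quadratic polynomials nonnegative on $B$.
For $\gamma\in\bbR$, the set
\[
\bbF_\gamma\coloneqq\{q\in\mathcal Q\mid q(x(t),t)\lesssim t^\gamma\text{ as }t\downarrow0\}
\]
is a face of $\mathcal Q$, and these faces decrease as $\gamma$ increases.
For $\gamma=(\bm m_\nu+\bm m_{\nu'})^\top\bm\omega$, we have $q_{\nu\nu'}(x(t),t)\asymp t^\gamma$, so $q_{\nu\nu'}\in\bbF_\gamma\setminus\bbF_{\gamma'}$ whenever $\gamma'>\gamma$.
This gives a chain of length $P$ in $\mathcal Q$, which is isomorphic to $\COP(\bbR_+^2\times\bbK)$ by \eqref{eq:homCOP}.

For the second cone, take $x_1,\dots,x_P\in Z$ with distinct two-element supports $\{\nu_j,\nu_j'\}$, and a truncation $B$ of $\bbK$ containing them.
Define
\[
Z_0\coloneqq Z\cap B,\qquad Z_j\coloneqq\{x\in Z_{j-1}\mid\mu_{\nu_j}(x)\mu_{\nu_j'}(x)=0\},
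\]
and let $\mathbb G_j\coloneqq\operatorname{cone}\{(x,1)\otimes(x,1)\mid x\in Z_j\}$.
Quadratic polynomials in $x$ are linear functionals of $(x,1)\otimes(x,1)$.
In this sense, $g$ exposes $\mathbb G_0$ in the cone \eqref{eq:homCP}, and $\mu_{\nu_j}\mu_{\nu_j'}$ exposes $\mathbb G_j$ in $\mathbb G_{j-1}$.
The latter polynomial is positive at $x_j\in Z_{j-1}$, so $\mathbb G_j\subsetneq\mathbb G_{j-1}$.
\end{proof}

\begin{lemma}\label{lem:product}
If $\bbK_i$ has type $(M_i,P_i)$ for $i=1,2$, then $\bbK_1\times\bbK_2$ has type $(M_1+M_2,\,P_1+P_2+M_1M_2)$.
\end{lemma}

\begin{proof}
For (A), take $f_1(x_1,t)+f_2(x_2,t)$, the union of the two lists of linear forms, the vectors $(\bm m,\bm0)$ and $(\bm0,\bm m')$ formed from the two lists of vectors, and $\Omega_1\times\Omega_2$.
Conditions (A1) and (A2) are inherited.
Since the vectors are nonzero and nonnegative, the sums within the first list, the sums within the second list, and the $M_1M_2$ distinct sums $(\bm m,\bm m')$ form three disjoint sets.
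For (B), take $g_1(x_1)+g_2(x_2)$, whose zero set is $Z_1\times Z_2$.
\end{proof}

\subsection{Powers of an irreducible symmetric cone}
Throughout this subsection, $\bbK_0\subseteq\bbE_0$ is an irreducible symmetric cone of dimension $D$.
We first control the signs of the coordinates in one copy of $\bbK_0$.
Lemma~\ref{lem:h} then transfers these signs to any number of further copies.

\begin{lemma}\label{lem:control}
Let $\bbU=\bbR_+^D$; if $\bbK_0=\bbL^D$, we also allow $\bbU=\bbL^D\times\bbR_+^2$.
There are a quadratic polynomial $f_0(y,z,t)$ nonnegative on $\bbK_0\times\bbU\times\bbR_+$, linear forms $\kappa_1,\dots,\kappa_D$ on $\bbE_0$, and integers $0\le o_1<\dots<o_D$ with the following properties.
\begin{enumerate}[(i)]
\item On each bounded set, $\kappa_\nu(y)\ge ct-c'\sqrt{f_0}$ for some constants $c,c'>0$.
\item For $0<\theta<1/(o_D+1)$, there is a bounded family $(y(t),z(t))\in\bbK_0\times\bbU$, defined for small $t>0$, such that $f_0(y(t),z(t),t)=0$, the point $y(t)$ is a multiple of a primitive idempotent, and $\kappa_\nu(y(t))\asymp t^{\theta o_\nu}$.
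\end{enumerate}
\end{lemma}

\begin{proof}
First, let $\bbU=\bbR_+^D$.
Take a basis $c_1,\dots,c_D$ of $\bbE_0$ consisting of primitive idempotents.
The exponential map of a compact connected Lie group is onto, so $c_\nu=\exp(Y_\nu)c_1$ for some $Y_\nu$ in the Lie algebra of $\Aut(\bbE_0)$.
Choose a polynomial curve $Y(\tau)$ in this Lie algebra with $Y(\nu)=Y_\nu$.
Then $c(\tau)\coloneqq\exp(Y(\tau))c_1$ is an analytic curve of primitive idempotents that spans $\bbE_0$.
By analyticity, no nonzero linear form vanishes on it to infinite order at $0$.
Gaussian elimination on Taylor series thus yields linear forms with $\kappa_\nu(c(\tau))\asymp\tau^{o_\nu}$ as $\tau\downarrow0$, where $0\le o_1<\dots<o_D$.
Put
\[
f_0\coloneqq\sum_{\nu=1}^D(\kappa_\nu(y)-t-z_\nu)^2.
\]
Then (i) is immediate.
For (ii), take $y(t)=c(t^\theta)$ and $z_\nu(t)=\kappa_\nu(y(t))-t$, which is positive for small $t$ because $\theta o_\nu<1$.

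Next, let $\bbK_0=\bbL^D$, $\bbU=\bbL^D\times\bbR_+^2$, and $m\coloneqq D-2\ge1$.
We use coordinates in which
\[
\bbL^D=\{(\alpha,\bm u,\beta)\in\bbR_+\times\bbR^m\times\bbR_+\mid\alpha\beta\ge\lVert\bm u\rVert^2\},
\]
and write $y=(\alpha,\bm u,\beta)$ and $z=(y',z_1,z_2)$ with $y'=(\alpha',\bm u',\beta')$.
The form $H\coloneqq\alpha\beta'+\alpha'\beta-2\bm u^\top\bm u'$ is nonnegative on $\bbL^D\times\bbL^D$, where it also satisfies $\alpha\alpha'H\ge\lVert\alpha\bm u'-\alpha'\bm u\rVert^2$.
Let $\kappa_1,\dots,\kappa_D$ be
\[
\alpha,\quad u_1,\ \dots,\ u_m,\quad \beta-\sum_{1\le j\le m/2}u_{2j},
\]
let $o_1,\dots,o_D$ be $0,1,\dots,m,2\lfloor m/2\rfloor+2$, and put
\begin{multline*}
f_0\coloneqq H+(\alpha-1)^2+(u_1-\alpha')^2+\sum_{j=1}^{m-1}(u_{j+1}-u_j')^2\\
+(u_m-t-z_1)^2+(\kappa_D(y)-t-z_2)^2.
\end{multline*}
On a bounded set, with $\eps\coloneqq\sqrt{f_0}$, we have $\alpha=1+O(\eps)$ and $\bm u'=\alpha'\bm u+O(\eps)$.
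By induction, $u_j=(\alpha')^j+O(\eps)$.
Since $\alpha'$ is nonnegative and bounded, for $0\le j\le m$ we obtain
\[
t\le u_m+\eps\lesssim(\alpha')^m+\eps\lesssim(\alpha')^j+\eps.
\]
This proves (i) for $\nu<D$, and the last square in $f_0$ proves it for $\nu=D$.

For (ii), let $\tau=t^\theta$, $\bm u=(\tau,\dots,\tau^m)$, $y=(1,\bm u,\lVert\bm u\rVert^2)$, and $y'=\tau y$.
Then $y$ generates an extreme ray, and $\kappa_D(y)=\sum_{m/2<j\le m}\tau^{2j}\asymp\tau^{o_D}$.
For small $t$, the values of $z_1,z_2$ that make $f_0$ vanish are positive.
\end{proof}

\begin{proposition}\label{prop:powers}
For every $k\ge1$, the cone $\bbK_0^{k+D+2}$ has type $(kD,0)$.
If $\bbK_0=\bbL^D$, then $\bbK_0^{k+5}$ has type $(kD,0)$.
\end{proposition}

\begin{proof}
The stated power has the retracts $\bbK_0^k\times\bbK_0\times\bbU\times\bbR_+$, with the appropriate $\bbU$ from Lemma~\ref{lem:control}, and $\bbK_0^{k+2}$.
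We verify (A) for the former and (B) for the latter.

For (A), write the variables as $(x_1,\dots,x_k,y,z,p)$ and put
\[
f\coloneqq f_0(y,z,t)+\sum_{i=1}^kh(x_i,y)+\Bigl(t-\sum_{i=1}^k\tr x_i-p\Bigr)^2,\qquad\lambda_{i\nu}\coloneqq\kappa_\nu(x_i).
\]
Work on a bounded set, and let $\eps\coloneqq\sqrt f$ and $\xi\coloneqq\lambda_{i\nu}^-$.
We have $\lvert\lambda_{i\nu}\rvert\lesssim\tr x_i\le t+\eps$.
Lemma~\ref{lem:h}(ii) gives $\xi\kappa_\nu(y)\lesssim\eps^2$, so Lemma~\ref{lem:control}(i) gives $t\xi\lesssim\eps^2+\eps\xi$.
Now (A1) follows from \eqref{eq:absorb}.

Let $\Omega$ consist of all $(\theta,\omega_1,\dots,\omega_k)$ with $0<\theta<1/(o_D+1)$ and $\omega_i>1$.
Take $y(t),z(t)$ from Lemma~\ref{lem:control}(ii), and set $x_i(t)=t^{\omega_i}y(t)$ and $p(t)=t-\sum_i\tr x_i(t)$, which is positive for small $t$.
Then $f=0$ and $\lambda_{i\nu}\asymp t^{o_\nu\theta+\omega_i}$.
Thus (A2) holds with the distinct nonzero vectors $\bm m_{i\nu}=(o_\nu,\bm e_i)$, and (A3) is vacuous.

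For (B), take a basis $c_1,\dots,c_D$ of primitive idempotents, and define a linear map $\Lambda$ by $\Lambda c_\nu=\nu c_\nu$.
In the variables $(x_1,\dots,x_k,y,y')$, put
\[
g\coloneqq(\tr y-1)^2+\lVert y'-\Lambda y\rVert^2+h(y,y')+\sum_{i=1}^kh(x_i,y).
\]
If $g=0$, then $y$ is an eigenvector of $\Lambda$ with trace $1$, by Lemma~\ref{lem:h}(i).
Hence $Z$ consists exactly of the points with $y=c_\nu$, $y'=\nu c_\nu$, and $x_1,\dots,x_k\in\bbR_+c_\nu$ for some $\nu$.
The coordinates of the $x_i$ in the basis $c_1,\dots,c_D$ are the required linear forms.
\end{proof}

\subsection{Positive semidefinite cones of large order}
A large matrix cone cannot be treated by splitting it into diagonal blocks, since this discards most of its dimension.
Instead, we force each off-diagonal entry of a large principal submatrix to be a product of three numbers taken from a short list, and we control the signs on that list.

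\begin{proposition}\label{prop:matrix}
Let $s\ge4$ and $r\ge s^5$ be integers.
Then $\calH_+^r(\bbD)$ has a retract $\bbR_+^4\times\bbK'$, where $\bbK'$ has a type $(M,P)$ with
\[
M=(1-O(1/s))\dim\calH_+^r(\bbD),\qquad P=(1-O(1/s))M^2/2.
\]
\end{proposition}

\begin{proof}
Let $p\coloneqq\lfloor(r-2s^4)/(s^2+3s)\rfloor\ge1$, and consider the index sets
\[
I\coloneqq[s]\times[p]\times[s],\qquad U\coloneqq[s]\times[p],\qquad V\coloneqq[s]\times[s],
\]
regarded as disjoint.
The first entry of an index is its \emph{color}.
For $i=(i_1,i_2,i_3)\in I$, put $a(i)\coloneqq(i_1,i_2)\in U$ and $b(i)\coloneqq(i_1,i_3)\in V$; these two indices determine $i$.
Let $J$ be the set of triples $(i,j,e)\in I\times I\times[d]$ in which $i$ has a smaller color than $j$.
Define $W\subseteq V\times V\times[d]$ in the same way.
For $\nu=(i,j,e)\in J$, put $w(\nu)\coloneqq(b(i),b(j),e)\in W$.

Let $\bbK'$ be the product cone with the following variables:
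\begin{itemize}
\item a positive semidefinite Hermitian matrix $\bm X$ over $\bbD$, indexed by $I\cup V$;
\item a matrix $\bm G_a=\left(\begin{smallmatrix}\alpha_a&u_a\\u_a&\beta_a\end{smallmatrix}\right)\in\bbS_+^2$ for each $a\in U\cup\{0\}$;
\item nonnegative scalars $\sigma$, $z_0$, $z_a$ ($a\in U$), and $z_w$ ($w\in W$).
\end{itemize}
Since $\lvert W\rvert=d\binom s2s^2\le2s^4-2s^3$, we have
\[
(s^2p+s^2)+2(sp+1)+(2+sp+\lvert W\rvert)+4\le(s^2+3s)p+2s^4\le r.
\]
Thus $\bbR_+^4\times\bbK'$ is a retract of $\calH_+^r(\bbD)$ by \eqref{eq:blocks}.

For a triple $\nu=(i,j,e)$ in $J\cup W$, let $X_\nu$ be the $e$th real component of the entry $X_{ij}$.
In both (A) and (B), the linear forms will be $X_\nu$ with $\nu\in J$.
Call a pair of elements of $J$ \emph{good} if it involves four distinct colors.
The numbers of linear forms and of unordered good pairs are
\[
M=d\binom s2(sp)^2,\qquad P=\frac{(s-2)(s-3)}{s(s-1)}\cdot\frac{M^2}2.
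\]
As $s^2p=(1-O(1/s))r$, they have the stated sizes.

Write $\bm X$ as a Gram matrix, $X_{ij}=\bm v_i^*\bm v_j$.
For $i\in I$, with $a=a(i)$ and $b=b(i)$, define the quadratic form
\[
\Gamma_i\coloneqq\alpha_aX_{ii}-2u_a\operatorname{Re}X_{ib}+\beta_aX_{bb}.
\]
It is nonnegative on $\bbK'$, being the inner product of two matrices in $\bbS_+^2$.
Moreover, $\alpha_a\beta_a\ge u_a^2$ implies
\begin{equation}\label{eq:gate}
\alpha_a\Gamma_i\ge\lVert\alpha_a\bm v_i-u_a\bm v_b\rVert^2.
\end{equation}

\emph{Condition (B).}
Put
\[
g\coloneqq\sum_{i\in I}\Gamma_i+\sum_{a\in U}\bigl((\alpha_a-1)^2+(u_a-z_a)^2\bigr)+\sum_{w\in W}(X_w-z_w)^2.
\]
If $g=0$, then $\bm v_i=u_{a(i)}\bm v_{b(i)}$ by \eqref{eq:gate}, so
\begin{equation}\label{eq:triple}
X_\nu=u_{a(i)}u_{a(j)}X_{w(\nu)}\ge0\qquad(\nu=(i,j,e)\in J).
\end{equation}
Conversely, suppose that we are given numbers $u_a\ge0$ for $a\in U$ and a positive semidefinite $V\times V$ block with $X_w\ge0$ for $w\in W$.
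These data extend to a zero of $g$, with
\begin{equation}\label{eq:extend}
\alpha_a=1,\qquad\beta_a=u_a^2,\qquad\bm v_i=u_{a(i)}\bm v_{b(i)}\qquad(a\in U,\ i\in I).
\end{equation}
Let $S\subseteq J$ be empty, a singleton, or a good pair.
For each $\nu=(i,j,e)\in S$, set $u_{a(i)}=u_{a(j)}=1$ and $X_{w(\nu)}=1/2$.
Set all other $u_a$ to zero.
Give the $V\times V$ block unit diagonal, and set its other independent real coordinates to zero.
This block is diagonally dominant, hence positive semidefinite.
At most one $u_a$ of each color is nonzero, so \eqref{eq:triple} shows that the support of the resulting point is exactly $S$.

\emph{Condition (A1).}
Put
\begin{align*}
f\coloneqq{}&\sum_{i\in I}\Gamma_i+\sum_{a\in U}\bigl((\alpha_a-1)^2+(u_a-t-z_a)^2\bigr)+\sum_{w\in W}(X_w-\sigma-z_w)^2\\
&+\det\bm G_0+(\alpha_0-1)^2+(u_0-\sigma)^2+(\beta_0-t)^2+\Bigl(t-\sum_{i\in I}X_{ii}-z_0\Bigr)^2.
\end{align*}
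All terms are nonnegative on $\bbK'\times\bbR_+$.
On a bounded set, with $\eps\coloneqq\sqrt f$, we have
\begin{equation}\label{eq:est}
\sigma^2=t+O(\eps),\quad u_a\ge t-\eps,\quad X_w\ge\sigma-\eps,\quad\lVert\bm v_i\rVert^2\le t+\eps
\end{equation}
for $a\in U$, $w\in W$, and $i\in I$.
By \eqref{eq:gate}, we also have $\lVert\bm v_i-u_{a(i)}\bm v_{b(i)}\rVert\lesssim\eps$.

Fix $\nu=(i,j,e)\in J$.
The last inequality in \eqref{eq:est} gives $\lvert X_\nu\rvert\le t+\eps$.
It remains to prove $tX_\nu^-\lesssim\eps^2$.
Let $L$ be a large constant depending on the bounded set.
If $t\le L\eps$, the claim follows from $\lvert X_\nu\rvert\le t+\eps$.
So we assume that $t>L\eps$ and $X_\nu<0$.
Write $u=u_{a(i)}$, $u'=u_{a(j)}$, and $w=w(\nu)$.
Since $t$ is bounded and $\sigma\ge0$, for $L$ large enough \eqref{eq:est} yields
\[
u,u'\ge t/2\ge\eps,\qquad X_w\ge\sqrt t/2,\qquad\lVert\bm v_i\rVert,\ \lVert\bm v_j\rVert,\ \eps\lesssim\sqrt t.
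\]
Let $\Delta\coloneqq\lvert\bm v_i^*\bm v_j-(u\bm v_{b(i)})^*(u'\bm v_{b(j)})\rvert$.
Expanding around either pair of vectors gives the two bounds
\[
\Delta\lesssim\eps(\lVert\bm v_i\rVert+\lVert\bm v_j\rVert+\eps)\lesssim\eps\sqrt t,\qquad
\Delta\lesssim\eps(u+u'+\eps)\lesssim\eps\max\{u,u'\}.
\]
Since $X_\nu<0$, we have $X_\nu^-+uu'X_w\le\Delta$.
The first bound then gives $X_\nu^-\lesssim\eps\sqrt t$, and the second gives $t^{3/2}\lesssim\min\{u,u'\}X_w\lesssim\eps$.
Hence $tX_\nu^-\lesssim\eps t^{3/2}\lesssim\eps^2$.

\emph{Conditions (A2) and (A3).}
Let $\Omega\coloneqq(\frac12,1)^U\times(0,\frac12)^W$.
For $\bm\omega\in\Omega$, set $u_a=t^{\omega_a}$ and $X_w=t^{\omega_w}$.
Complete the $V\times V$ block with unit diagonal and zeros as before; it is positive definite for small $t$.
Extend these data by \eqref{eq:extend}, and set $\alpha_0=1$, $u_0=\sigma=\sqrt t$, and $\beta_0=t$.
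Then $f=0$ for the choices
\[
z_a=t^{\omega_a}-t,\qquad z_w=t^{\omega_w}-\sqrt t,\qquad z_0=t-\sum_{i\in I}t^{2\omega_{a(i)}},
\]
all of which are positive for small $t$.
Formula \eqref{eq:triple} holds at this point, so we obtain (A2) with
\[
\bm m_\nu\coloneqq\bm e_{a(i)}+\bm e_{a(j)}+\bm e_{w(\nu)}\qquad(\nu=(i,j,e)\in J).
\]
We can recover $\nu$ from $\bm m_\nu$ by matching each $V$-index in $w(\nu)$ with the $U$-index of the same color.
In the same way, a good pair $\{\nu,\nu'\}$ is recovered from $\bm m_\nu+\bm m_{\nu'}$.
Thus the $\bm m_\nu$ are distinct and (A3) holds.
\end{proof}

\subsection{General symmetric cones}
We now assemble the two constructions.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $\bbK$ be a symmetric cone of dimension $N\ge2$, let $n=n(\bbK)$, and let $\calC\in\{\COP,\CP\}$.
Then
\[
\Bigl(1-C\Bigl(\frac nN\Bigr)^{1/27}\Bigr)T_N\le\lp(\calC(\bbK))\le\ell_{\calC(\bbK)}-2\le T_N-1-T_{n-2}.
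\]
For $\bbK=\calH_+^r(\bbD)$, the left-hand side can be replaced by $(1-Cr^{-1/5})T_N$.
\end{theorem}

\begin{proof}
The second and third inequalities are \eqref{eq:lp} and Theorem~\ref{thm:upper}.
For the first, let $s\coloneqq\lfloor(N/n)^{1/27}\rfloor$, so that $s^{27}n\le N$.
By enlarging $C$, we may assume that $s$ exceeds any given absolute constant.
We arrange the irreducible factors of $\bbK$ into disjoint groups, discarding a few, so that the product of the $j$th group has a retract $\bbR_+^4\times\bbK_j$ with $\bbK_j$ of some type $(M_j,P_j)$.

First, each matrix cone of order at least $s^5$ forms a group by itself, and we apply Proposition~\ref{prop:matrix}.

Second, we list the second-order factors by decreasing dimension and divide them into consecutive groups of $s+9$.
An incomplete last group is discarded, which loses at most $(s+9)n$ dimensions.
In each group, we retract all factors to the smallest one, say $\bbL^D$.
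The differences between the largest and smallest dimensions in the groups sum to at most $n$, so this again loses at most $(s+9)n=O(N/s)$ dimensions.
Four copies of $\bbL^D$ supply $\bbR_+^4$, and the product of the other $s+5$ has type $(sD,0)$ by Proposition~\ref{prop:powers}.
Here $M_j=sD\le N/s$.

Third, the remaining factors belong to at most $3s^5$ isomorphism classes, each of dimension $D\le2s^{10}$.
Within a class, we form groups of $sD+D+6$ copies and discard the remainder.
A group has dimension at most $(s+7)D^2=O(s^{21})$, so the discarded dimension totals $O(s^{26})=O(N/s)$.
Four copies supply $\bbR_+^4$, and the product of the others has type $(sD^2,0)$ by Proposition~\ref{prop:powers}.
Here $M_j=sD^2=O(N/s)$.

In each case, $M_j$ is a $1-O(1/s)$ fraction of the dimension kept in the group.
Consequently,
\[
\sum_jM_j=(1-O(1/s))N,\qquad\text{and}\qquad\frac{M_j^2}2-P_j=O\Bigl(\frac{M_jN}s\Bigr)\ \text{ for every } j.
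\]
In particular, there is at least one group, and $\bbR_+^4\times\prod_j\bbK_j$ is a retract of $\bbK$.
By Lemma~\ref{lem:product}, Proposition~\ref{prop:criterion}, and Lemma~\ref{lem:retract},
\begin{align*}
\lp(\calC(\bbK))&\ge\sum_jP_j+\sum_{j<j'}M_jM_{j'}\\
&=\frac12\Bigl(\sum_jM_j\Bigr)^2-\sum_j\Bigl(\frac{M_j^2}2-P_j\Bigr)=(1-O(1/s))T_N.
\end{align*}
For the last assertion, apply Propositions~\ref{prop:matrix} and~\ref{prop:criterion} directly with $s=\lfloor r^{1/5}\rfloor$.
\end{proof}

\begin{corollary}\label{cor:iff}
Along a sequence of symmetric cones $\bbK$ with $N\to\infty$, each of
\[
\ell_{\COP(\bbK)},\qquad\ell_{\CP(\bbK)},\qquad\lp(\COP(\bbK)),\qquad\lp(\CP(\bbK))
\]
is $(1+o(1))T_N$ if and only if $n(\bbK)/N\to0$.
In particular, for $\bbK=\calH_+^r(\bbD)$, all four numbers are $(1+o(1))d^2r^4/8$ as $r\to\infty$.
\end{corollary}

\begin{proof}
This follows from Theorem~\ref{thm:main}, since $T_{n-2}/T_N\to0$ if and only if $n/N\to0$.
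\end{proof}

\section{Extensions and remaining questions}\label{sec:ext}
The lower bound in Theorem~\ref{thm:main} is informative only when $n/N$ is small.
Quadratic growth holds much more widely: it can fail only if almost all of the dimension lies in a bounded number of second-order factors.

\begin{proposition}\label{prop:quadratic}
Let $\bbK$ be a symmetric cone of dimension at least $2$.
Let $N'$ be the dimension left after deleting its $15$ largest second-order factors, or all of them if there are fewer.
Then $\lp(\calC(\bbK))\ge c(N')^2$ for an absolute constant $c>0$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$ with $C\delta^{1/27}\le1/2$.
Since $\bbR_+^2$ is a retract of $\bbK$, we have $\lp(\calC(\bbK))\ge1$, so we may assume that $N'\ge2/\delta$.
Let $\bbK'$ be the product of the remaining factors and $m\coloneqq n(\bbK')$.
If $m\le\delta N'$, Theorem~\ref{thm:main} for $\bbK'$ and Lemma~\ref{lem:retract} give the lower bound $T_{N'}/2$.
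Otherwise $m\ge3$, and $\bbK$ has $16$ second-order factors of dimension at least $m$.
Then $\bbR_+^4\times(\bbL^m)^6\times(\bbL^m)^6$ is a retract of $\bbK$.
Proposition~\ref{prop:powers} with $k=1$, Lemma~\ref{lem:product}, and Proposition~\ref{prop:criterion} give the lower bound $m^2>\delta^2(N')^2$.
\end{proof}

All faces of $\CP(\bbL^N)$ are exposed~\cite{NL}, whereas both cones over $\calH_+^r(\bbD)$ have non-exposed faces when $r\ge3$~\cite{NL0,N26b}.
Our last result shows that, for large $r$, non-exposed faces make up nearly all of any longest chain.

\begin{proposition}\label{prop:exposed}
Let $\bbK=\calH_+^r(\bbD)$ and $N=\dim\bbK$.
Every chain of exposed faces of $\calC(\bbK)$ has length at most $rN+1$.
Hence the proportion of exposed faces in a longest chain is $O(1/r)$.
\end{proposition}

\begin{proof}
Taking conjugate faces is an inclusion-reversing bijection between the exposed faces of two mutually dual cones, so we may take $\calC=\COP$.
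Let $\calA\in\COP(\bbK)$ and $\bm X\in\bbK$.
If $\langle\bm X,\calA(\bm X)\rangle=0$, then $\bm X$ minimizes the quadratic form on $\bbK$, so $\calA(\bm X)\in\bbK^*=\bbK$.
Orthogonal positive semidefinite matrices have product zero.
Thus $\langle\bm X,\calA(\bm X)\rangle=0$ if and only if $\calA(\bm X)\bm v=\bm0$ for all $\bm v$ in the range of $\bm X$.

An exposed face $\bbF$ consists of all copositive forms that vanish on the set $Z$ of common zeros of $\bbF$ in $\bbK$.
In the right $\bbD$-vector space $\bbE\otimes_{\bbR}\bbD^r$, which has dimension $rN$, let $\bbU(\bbF)$ be the span of the elements $\bm X\otimes\bm v$ with $\bm X\in Z$ and $\bm v$ in the range of $\bm X$.
A copositive $\calA$ lies in $\bbF$ if and only if the $\bbD$-linear map $\bm X\otimes\bm v\mapsto\calA(\bm X)\bm v$ vanishes on $\bbU(\bbF)$.
Therefore $\bbF\mapsto\bbU(\bbF)$ is injective and inclusion-reversing, which proves the bound.
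The second claim follows from Theorem~\ref{thm:main}, as $(rN+1)/T_N=O(1/r)$.
\end{proof}

Two questions remain.
The first is the size of the defect $T_N+1-\ell_{\calC(\bbS_+^r)}$, which Theorems~\ref{thm:upper} and~\ref{thm:main} place between $\binom r2$ and $O(r^{19/5})$.
The upper bound of Theorem~\ref{thm:upper} is not exact in general: for $\bbL^N$ it gives $2N$, whereas the true value is $N+2$.
The second is the order of growth for products of a few large second-order cones, such as $\bbL^m\times\bbL^m$, which Proposition~\ref{prop:quadratic} does not cover.

\end{document}
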